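# Convergence of LP-based lift-and-project separation for convex mixed integer nonlinear programs

Claude

*Autonomous unpublished manuscript*

## A short proof by counting

**Abstract** We give a short, self-contained proof of the convergence theorem of Kılınç, Linderoth and Luedtke for their iterative method of separating lift-and-project cuts. The theorem concerns differentiable convex constraints over a bounded polyhedron, and a split disjunction with at least one feasible side. It states that the values of the cut-generating linear programs reach, or converge to, the distance from the given point to the convex hull of the disjunction. The proof observes that an iterate can lie outside a convex neighborhood of this hull only if one of its linearization points does, and that there is room for only finitely many such points. It uses no subsequences, no case analysis on the limiting behavior of the disjunctive weights, and no earlier convergence theorem. When both sides of the disjunction contain a point strictly satisfying the nonlinear constraints, the same count gives an explicit iteration bound, exponential in the dimension.

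**Keywords** Lift-and-project cuts · Cutting plane methods · Mixed-integer nonlinear programming

**Mathematics Subject Classification** 90C11 · 90C25 · 90C57

## 1 Introduction

This note concerns the separation of lift-and-project cuts, and more generally split cuts, for the convex mixed-integer nonlinear program

$$
\begin{aligned}
\text{minimize}\quad & c^Tx\\
\text{subject to}\quad & g_j(x)\le 0\quad \forall j\in J,\\
& x\in P,\quad x_I\in\mathbb Z^{|I|}.
\end{aligned}\tag{MINLP}
$$

Here $J$ is finite, $I\subseteq\{1,\dots,n\}$, and the polyhedron $P=\{x\in\mathbb R^n\mid Ax\le b\}$ is bounded. Each $g_j$ is convex and differentiable, and $M>0$ is a constant with $\|\nabla g_j(x)\|_2\le M$ on $P$.

Stubbs and Mehrotra [14] and Ceria and Soares [3] carried the disjunctive programming of Balas [1] over to convex constraints. In their framework, a deepest cut is found by projecting the point to be separated onto the convex hull of the disjunction. This projection is a nonlinear program involving perspective functions. Zhu and Kuno [16] and Bonami [2] instead derive a cut from a polyhedral outer approximation, chosen by solving a smaller nonlinear program. Kılınç, Linderoth and Luedtke [9,10] use linear programs (LPs) alone, refining the outer approximation after each one. Their main theorem [10, Theorem 2] says that no cut depth is lost in the limit. Lodi, Tanneau and Vielma [11] review these methods and study the conic case, and Fang, Sin and Byeon [7] use a closely related routine in Benders decomposition.

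Each LP in the method returns a convex combination of at most two points, one from each side of the disjunction. The difficulty in the analysis is that either weight may vanish, so that a side may be refined only intermittently. The proof in [10] first shows that the LP values converge, and then sorts the iterations according to which weights are positive. It appeals to the arguments of Kelley [8] for convergent subsequences on each side. Finally, it assembles a feasible limit point in one of two ways, depending on whether both weights are positive infinitely often. We know of no simpler proof in the literature. General convergence theories for cutting plane methods are given in [6,15], and [13] analyzes another method by reduction to Kelley's. A reduction of that kind leaves the convergence argument inside the cited theorem.

Our proof constructs no limit point. We fix a convex neighborhood of the hull and count the linearization points that fall outside it. The count is finite on each side separately, regardless of when that side is used. Once these points are exhausted, convexity keeps every iterate in the neighborhood, whatever the weights are. The two sides therefore never have to be synchronized, and the subsequences and cases disappear.

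The estimate behind the count, that a violated linearization keeps later points at a distance, is classical and goes back to Kelley [8] and Cheney and Goldstein [4]. We derive it in one line, in (4) below. The algorithm, the theorem, and the idea of applying Kelley's reasoning to the two linearization points are from [10]. Our contribution is the simpler passage from this estimate to the theorem.

Section 2 describes the separation problem and the algorithm. Section 3 proves the theorem. Section 4 derives an iteration bound under an additional strict feasibility assumption, and Sect. 5 concludes.

*Notation* We write $g=(g_j)_{j\in J}$, and $\operatorname{conv}(X)$ for the convex hull of $X$. The norm $\|\cdot\|$ is arbitrary but fixed, $\|\cdot\|_2$ is the Euclidean norm, and $\operatorname{dist}(x,X)=\inf_{r\in X}\|x-r\|$.

## 2 Background

### 2.1 The nonlinear separation problem

Fix a point $\bar x\in\mathbb R^n$ and a split disjunction $(\pi x\le\pi_0)\vee(\pi x\ge\pi_0+1)$. Define

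$$
S^1=\{x\in P\mid \pi x\le\pi_0\},\qquad S^2=\{x\in P\mid \pi x\ge\pi_0+1\},
$$

$$
R^k=\{x\in S^k\mid g(x)\le0\}\quad(k=1,2),\qquad R^{(\pi,\pi_0)}=\operatorname{conv}(R^1\cup R^2).
$$

We assume throughout that $R^1\cup R^2\neq\emptyset$. The quantity to be computed is

$$
d^*\overset{\text{def}}{=}\operatorname{dist}\big(\bar x,R^{(\pi,\pi_0)}\big).
$$

In [10] this number is written $d_{\mathcal M^{(\pi,\pi_0)}}(\bar x)$. Following [14], it is defined there as the minimum of $\|x-\bar x\|$ over a lifted set $\mathcal M^{(\pi,\pi_0)}$ of points $(x,y,z,\lambda,\mu)$ with $x=y+z$ and $\lambda+\mu=1$. The remaining constraints of that set say that either $(y,\lambda)=(0,0)$, or $\lambda>0$ and $y/\lambda\in R^1$, and likewise for $(z,\mu)$ and $R^2$. Since $R^1$ and $R^2$ are convex, $x$ ranges exactly over $R^{(\pi,\pi_0)}$, so the two definitions agree.

### 2.2 The LP-based algorithm

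For a finite set $\mathcal K\subseteq P$, let $Q(\mathcal K)$ be the polyhedron defined by $Ax\le b$ and the linearization cuts

$$
g_j(p)+\nabla g_j(p)^T(x-p)\le0\qquad\forall p\in\mathcal K,\ j\in J.\tag{1}
$$

By convexity of the $g_j$, it contains $R^1\cup R^2$. The algorithm keeps a set $\mathcal K^k$ for each side $k=1,2$. With $A^kx\le b^k$ denoting the system that defines $Q(\mathcal K^k)$, it solves the cut-generating problem

$$
\begin{aligned}
\text{minimize}\quad&\|x-\bar x\|\\
\text{subject to}\quad&A^1y\le\lambda b^1, && A^2z\le\mu b^2,\\
&\pi y\le\lambda\pi_0, && \pi z\ge\mu(\pi_0+1),\\
&y+z=x, && \lambda+\mu=1,\quad \lambda,\mu\ge0.
\end{aligned}\tag{PC}
$$

This is an LP when the norm is polyhedral.

Let $(x^t,y^t,z^t,\lambda^t,\mu^t)$ be the solution found in iteration $t$. Using the term of [5], as [10] does, we call $y^t/\lambda^t$ the *friend on side 1* if $\lambda^t>0$, and $z^t/\mu^t$ the *friend on side 2* if $\mu^t>0$. Each iteration thus has one or two friends, and the method of [10] reads as follows.

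> **Algorithm 1** Start with $\mathcal K^1=\mathcal K^2=\emptyset$. For $t=1,2,\dots$:
>
> 1. Find any optimal solution $(x^t,y^t,z^t,\lambda^t,\mu^t)$ of (PC).
> 2. If $g(p)\le0$ for every friend $p$ of this iteration, stop.
> 3. For $k=1,2$, add the friend on side $k$, if there is one, to $\mathcal K^k$.

Two properties can be read directly from (PC).

First, *(PC) is a relaxation*. The point $(r,r,0,1,0)$ is feasible for $r\in R^1$, and $(r,0,r,0,1)$ is feasible for $r\in R^2$. The feasible values of $x$ therefore form a polyhedron containing $R^{(\pi,\pi_0)}$. Hence an optimal solution exists, and

$$
\|x^t-\bar x\|\le d^*.\tag{2}
$$

Second, *the friend on side $k$ lies in $S^k\cap Q(\mathcal K^k)$, and $x^t$ is a convex combination of its friends*. The membership follows on dividing the constraints of that side by its weight. A side of weight zero contributes nothing to $x^t=y^t+z^t$: if, say, $\lambda^t=0$, then $Ay^t\le0$, which forces $y^t=0$ because $P$ is nonempty and bounded.

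## 3 A counting proof of convergence

We now prove [10, Theorem 2]. Its statement there also includes a bound on $|g_j|$ over $P$, which the proof below does not use.

**Theorem 1** ([10]) *Let $P$ be bounded, let each $g_j$ be convex and differentiable with $\|\nabla g_j\|_2\le M$ on $P$, and let $R^1\cup R^2\ne\emptyset$. If Algorithm 1 stops in iteration $t$, then $\|x^t-\bar x\|=d^*$. If it never stops, then*

$$
\lim_{t\to\infty}\|x^t-\bar x\|=d^*.
$$

*Proof* Fix $\varepsilon>0$, and consider the open convex set

$$
U=\big\{x\in\mathbb R^n\mid \operatorname{dist}\big(x,R^{(\pi,\pi_0)}\big)<\varepsilon\big\}.
$$

Call an iteration *good* if all its friends lie in $U$. In a good iteration $x^t\in U$ by convexity, so the triangle inequality and (2) give

$$
d^*-\varepsilon<\|x^t-\bar x\|\le d^*.\tag{3}
$$

A stopping iteration has its friends in $R^1\cup R^2$, so it is good for every $\varepsilon$. This proves the first claim. For the second, it suffices to show for each $k$ that only finitely many iterations have a side-$k$ friend outside $U$.

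The set $S^k\setminus U$ is compact and disjoint from $R^k$, so by continuity there is a $\delta>0$ with $\max_jg_j\ge\delta$ on it. Let $p\in S^k\setminus U$ be the side-$k$ friend of some iteration, and choose $j$ with $g_j(p)\ge\delta$. The side-$k$ friend $q$ of any later iteration satisfies the cuts (1) taken at $p$, and so

$$
\delta\le g_j(p)\le\nabla g_j(p)^T(p-q)\le M\|p-q\|_2.\tag{4}
$$

Thus the side-$k$ friends outside $U$, taken from different iterations, are pairwise at least $\delta/M$ apart. Since they lie in the bounded set $P$, there are only finitely many such iterations. □

The proof needs no constraint qualification, and it allows one of $R^1,R^2$ to be empty. It applies unchanged if $\mathcal K^1$ and $\mathcal K^2$ start as arbitrary finite subsets of $P$. It also shows that $\operatorname{dist}(x^t,R^{(\pi,\pi_0)})\to0$ in every infinite run.

A small instance shows why the violation $\delta$ is measured at the friends rather than at the iterate.

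*Example 1* Take $n=1$, $P=[0,1]$, the constraint $g(x)=x^2-1/4\le 0$, the disjunction $(x\le0)\vee(x\ge1)$, and $\bar x=1/2$, with the absolute value as norm. Then $R^1=\{0\}$, $R^2=\emptyset$ and $d^*=1/2$.

The first iterate is $1/2$, with friends $0$ and $1$. For $\varepsilon\le1/2$ this iterate lies outside $U=(-\varepsilon,\varepsilon)$, although it satisfies $g\le0$. Its friend $1$ also lies outside $U$, and violates the constraint by $\delta=3/4$. The cut at $1$ is $x\le5/8$, which forces $\mu=0$. The second iterate is then $0$, and the algorithm stops with value $d^*$.

## 4 An iteration bound under strict feasibility

The count in the proof becomes explicit once $\delta$ is known. A strictly feasible point on each side supplies $\delta$, through the classical error bound argument for convex inequalities (see Robinson [12]).

**Corollary 1** *In addition to the assumptions of Theorem 1, suppose there are $\sigma>0$ and points $s^k\in S^k$, $k=1,2$, with $g_j(s^k)\le-\sigma$ for all $j\in J$. Let $D$ and $D_2$ be the diameters of $P$ in $\|\cdot\|$ and $\|\cdot\|_2$. Then, for each $\varepsilon>0$, inequality (3) holds in every iteration $t$ of Algorithm 1 with*

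$$
t>N\overset{\text{def}}{=}2\left(1+\frac{2MDD_2}{\sigma\varepsilon}\right)^{n}.
$$

*Proof* Let $p\in S^k\setminus U$, and put $\gamma=\max_jg_j(p)>0$ and $\theta=\gamma/(\gamma+\sigma)$. The point $r=(1-\theta)p+\theta s^k$ lies in $S^k$ and satisfies $g_j(r)\le(1-\theta)\gamma-\theta\sigma=0$ for all $j$. Hence $r\in R^k$, and

$$
\varepsilon\le\|p-r\|\le\theta D\le\gamma D/\sigma.
$$

We may therefore take $\delta=\sigma\varepsilon/D$ in the proof of Theorem 1. Here $D>0$ because $s^1\ne s^2$.

By (4), the open Euclidean balls of radius $\rho=\delta/(2M)$ centered at the side-$k$ friends outside $U$ are disjoint. They all lie in the ball of radius $D_2+\rho$ centered at $s^k$. Comparing volumes shows that there are at most $(1+D_2/\rho)^n=N/2$ of them.

At most $N$ iterations thus fail to be good, so for $t>N$ one of the first $t$ iterations satisfies (3). The value of (PC) cannot decrease as cuts are added, and it is at most $d^*$ by (2). Hence iteration $t$ satisfies (3) as well. □

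We do not claim that this bound is tight.

## 5 Conclusion

The convergence theorem of [10] follows from two observations. On each side of the disjunction, the linearization points outside a given neighborhood of the hull are uniformly separated, and hence finite in number because $P$ is bounded. A convex neighborhood that contains an iteration's linearization points also contains its iterate. The argument never tracks the disjunctive weights from one iteration to the next, and it gives an explicit iteration bound when both sides are strictly feasible. Like the original theorem, it concerns the distance objective in (PC), and does not address the variant in [10] that uses the standard normalization condition.
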